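# The Optimal PAC Bound for Intersection-Closed Concept Classes at Every Level of Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt proved that the closure algorithm learns every intersection-closed class from an optimal number of correctly labeled examples. We extend this theorem to labels that are flipped with probability at most $\eta$. For each intersection-closed class and each $\eta\in[0,1/2)$, we determine the sample complexity up to an absolute constant factor. It is attained by intersecting two concepts, each of which minimizes the number of mistakes on one half of the sample. In particular, the noise-free bound remains valid when $\eta$ is polynomially small in the accuracy parameter.

The same formula holds for arbitrary classes if majority votes are allowed. Besides the VC-dimension, it involves only a local version of the growth function. This quantity also determines, for every class, the sample complexity of the worst consistent learner in the realizable framework.

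*Keywords:* PAC-learning, sample complexity, intersection-closed classes, bounded noise, local growth function

## 1. Introduction

In Valiant's framework [1], the closure algorithm learns an intersection-closed class of VC-dimension $d$ with accuracy $\varepsilon$ and confidence $1-\delta$ from

$$O\left(\frac{d+\log(1/\delta)}{\varepsilon}\right) \tag{1}$$

examples. This theorem of Darnstädt [2] matches the general lower bound [3]. Hanneke [4] later attained (1) for all classes with an improper learner, and the constants for the closure algorithm have been improved [5, 6].

These results require correct labels. Suppose instead that each label is flipped with a probability that may depend on the point and is at most $\eta<1/2$. This is *bounded* or *Massart* noise, and it includes the classification noise of Angluin and Laird [7]. Simon [8] and Aslam and Decatur [9] proved the lower bound

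$$\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right), \tag{2}$$

and Massart and Nédélec [10] proved the corresponding upper bound with $d\log(1/\varepsilon)$ in place of $d$. The logarithm is necessary for some classes [10, 11, 12]. For others it can be reduced by means of the disagreement coefficient or the star number [5, 13].

The closest earlier work is by Zhivotovskiy and Hanneke [14]. They bound the error of empirical risk minimization by a fixed point of local entropy. Their lower bound matches if $\eta$ is bounded away from $0$ and $1/2$ and the class satisfies a regularity condition called pseudoconvexity. For small $\eta$, no analysis of empirical risk minimization can be sharp in general (Example 12). Two recent optimal bounds also leave the question open. The agnostic bound of Mathiasen, Qian and Zhivotovskiy [15] yields (1) only for $\eta=O(\varepsilon)$, and the logarithm-free bound of Hanneke, Wang and Xu [16] for Tsybakov noise does not extend to bounded noise.

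We will show that, for *every* intersection-closed class with at least three concepts and *every* $\eta\in[0,1/2)$, the sample complexity is

$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}+\frac{\psi(\varepsilon)+\log(1/\delta)}{\varepsilon\,(1-2\eta)\log\frac{1-\eta}{\eta}}\right)$$

with absolute constants. Here $\psi(\varepsilon)$ is the logarithm of the largest number of labelings of $d\lceil1/\varepsilon\rceil$ points that the class realizes within Hamming distance $d$ of one concept. The second term vanishes at $\eta=0$, where we recover (1). The learner is proper and needs to know none of the parameters. With an improper learner, the formula holds for arbitrary classes.

For the upper bound we show that an empirical risk minimizer misclassifies few examples of a hidden, noise-free part of the sample. We then apply Darnstädt's theorem and an overlap bound of Rawal and Zhivotovskiy [17] to that part. For the lower bound we turn the labelings counted by $\psi$ into a tree and weight its levels by their entropy. This step requires no regularity of the class.

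## 2. Preliminaries

### 2.1. Notation and basic definitions

Let $\mathcal C\subseteq 2^X$ be a concept class of VC-dimension $d$, where $1\le d<\infty$. Sets are identified with their indicator functions, and $\triangle$ denotes symmetric difference. Logarithms are natural and $\log_+x:=\max\{0,\log x\}$. All constants $K,K_1,K_2,\dots$, and all constants hidden in asymptotic notation, are absolute. We make the usual measurability assumptions, which hold automatically for countable $X$.

A learning problem with *noise bound* $\eta\in[0,1/2)$ consists of a target $t\in\mathcal C$, a distribution $D$ over $X$ and a function $\nu:X\to[0,\eta]$. An example is a pair $(x,y)$, where $x\sim D$ and $y\ne t(x)$ with probability $\nu(x)$. A sample is a sequence of independent examples. The *error* and the *excess error* of $h\subseteq X$ are

$$err(h):=D(h\triangle t),\qquad exc(h):=\Pr(h(x)\neq y)-\Pr(t(x)\ne y)=\int_{h\triangle t}(1-2\nu)\,dD .$$

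We abbreviate

$$\gamma:=1-2\eta,\qquad \kappa:=(1-2\eta)\log\frac{1-\eta}{\eta},$$

with $\kappa=\infty$ for $\eta=0$. Then $\gamma\cdot err(h)\le exc(h)$, with equality if $\nu\equiv\eta$. The number $\kappa$ is the Kullback–Leibler divergence between the Bernoulli distributions with means $\eta$ and $1-\eta$. From $2\gamma^2\le\kappa\le 2\gamma^2/(1-\gamma)$ we get

$$\frac1{2\gamma}\le 1+\frac1\kappa\le\frac2{\gamma^2}. \tag{3}$$

A *learner* maps samples to subsets of $X$. It is *proper* if its values lie in $\mathcal C$. The *sample complexity* is the least sample size with which some learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, for all $t$, $D$ and $\nu$. The lower bound (2) holds whenever $|\mathcal C|\ge3$ and $\varepsilon,\delta$ are below an absolute constant, even if $\nu\equiv\eta$ [3, 8, 9].

A *minimizer* for a sample $S$ is a concept with the fewest mistakes on $S$. We fix an arbitrary deterministic rule $S\mapsto g_S$ that selects a minimizer.

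### 2.2. Intersection-closed classes

As in [2], an intersection-closed class is assumed to contain the intersection of each of its nonempty subfamilies. On a noise-free sample, the *closure algorithm* returns the intersection of all consistent concepts. We use Darnstädt's theorem [2, Theorem 8] in the following form: for all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$ the closure algorithm has error $O((d+\log(1/\delta))/m)$ after $m$ noise-free examples.

The *intersection algorithm* splits its sample into two parts $S,S'$ of equal size and returns

$$g_S\cap g_{S'}\in\mathcal C .$$

Without noise, the closure algorithm is a valid choice of $g_S$. The output then lies inside the closure of the whole sample, which lies inside $t$. A bound for the intersection algorithm at $\eta=0$ therefore implies the same bound for the closure algorithm.

For classes that are not intersection-closed we use the *majority algorithm*, which splits the sample into three parts of equal size and returns the majority vote of their minimizers. It was studied in the realizable case in [17, 18], following an idea of Simon [19]. Both algorithms discard leftover examples.

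## 3. The local growth function

The following quantity is a variant of the shallow-cell complexity from computational geometry [20].

**Definition 1.** Let $\Pi(n,k)$ be the maximum, over all $t\in\mathcal C$ and $U\subseteq X$ with $|U|\le n$, of

$$\big|\{(c\triangle t)\cap U \;:\; c\in\mathcal C,\ |(c\triangle t)\cap U|\le k\}\big| .$$

We call $\Pi$ the *local growth function* and the sets $(c\triangle t)\cap U$ *traces*. For $0<\varepsilon<1$ let

$$\psi(\varepsilon):=\log\Pi(d\lceil1/\varepsilon\rceil,\,d).$$

A shattered set gives the first of the following inequalities, and counting subsets of size at most $d$ gives the second:

$$d\log2\le\psi(\varepsilon)\le d\log(e\lceil1/\varepsilon\rceil). \tag{4}$$

We first show that $\Pi$ is insensitive to changes of scale. The proof uses random sampling in the manner of Clarkson and Shor [21].

**Lemma 2.** *For all integers $N\ge n\ge 2d$ and $L\ge1$,*

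$$\Pi(N,Ld)\le\left(2^{Ld+1}(4N/n)^d\,\Pi(n,d)\right)^L .$$

*In particular, for $0<s\le\varepsilon<1$,*

$$\psi(s)\le\psi(\varepsilon)+d\log(32\varepsilon/s). \tag{5}$$

*Proof.* Take $t$ and $U$ attaining $\Pi(N,Ld)$. Split each counted trace $A$ into disjoint, possibly empty parts $A_1,\dots,A_L$ of size at most $d$. Draw independent sets $U_1,\dots,U_L\subseteq U$, each containing every point independently with probability $p:=n/(4N)$. Say that $A$ is *caught* if $A\cap U_j=A_j$ and $|U_j|\le n$ for all $j$.

The event $A\cap U_j=A_j$ has probability at least $p^d2^{-Ld}$. Independently of it, $|U_j\setminus A|\le n/2$ with probability at least $1/2$, by Markov's inequality. Since $d\le n/2$, each $A$ is caught with probability at least $(p^d2^{-Ld-1})^L$.

A caught trace is the union of its intersections with $U_1,\dots,U_L$. Hence at most $\Pi(n,d)^L$ traces are caught simultaneously, and taking expectations proves the first claim. For (5), put $L=1$, $N=d\lceil1/s\rceil$ and $n=d\lceil1/\varepsilon\rceil$, so that $N/n\le2\varepsilon/s$. □

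By (4) and (5), changing $\varepsilon$ by a constant factor changes $\psi(\varepsilon)$ by at most a constant factor.

The next lemma combines Lemma 2 with the shallow packing lemma [22, 23], which goes back to Haussler [24]. We include the short packing argument.

**Lemma 3.** *Let $Q$ be a finitely supported distribution over $X$, and measure distances by $Q(c\triangle c')$. Let $0<\varepsilon<1$ and $s>0$. Every ball of radius $2s$ in $\mathcal C$ is covered by at most*

$$\exp\big(K_1\psi(\varepsilon)(1+\log_+(\varepsilon/s))\big)$$

*balls of radius $s$ whose centers lie in it.*

*Proof.* Let $c_0\in\mathcal C$ be the center of the ball. It suffices to bound the size of a subset $\mathcal M$ of the ball whose pairwise distances exceed $s$. We may assume $s<1$.

Draw $N:=\lfloor16d/s\rfloor$ points from $Q$. Given these points labeled by $c$, the deterministic one-inclusion algorithm returns a classifier $f_c$ with

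$$\mathbb E\,Q(f_c\triangle c)\le 2d/(N+1)\le s/8$$

(Haussler, Littlestone and Warmuth [25]). Call $c\in\mathcal M$ *good* if $Q(f_c\triangle c)\le s/2$ and at most $128d$ of the drawn points lie in $c\triangle c_0$. By Markov's inequality, each condition fails with probability at most $1/4$. So for some draw at least half of $\mathcal M$ is good.

Two good concepts that label the points identically share the classifier $f_c$, and are thus at distance at most $s$. It follows that $|\mathcal M|\le2\,\Pi(N,128d)$. Now apply Lemma 2 with $L=128$, $n=d\lceil1/\varepsilon\rceil$ and $\max\{N,n\}$ in place of $N$. The claim follows from $N/n\le16\varepsilon/s$ and (4). □

The traces counted by $\psi$ need not be far apart, so they do not directly give a hard learning problem. The following lemma overcomes this. We write $H$ for entropy and $I$ for mutual information.

**Lemma 4.** *Let $b\ge2$ be an integer, let $\rho:=1/b$ and suppose that $\psi(\rho)\ge16d$. Then there are a concept $t_0$, a finite set $U\subseteq X$, a point $x_0\in X\setminus U$, a distribution $D$ over $U\cup\{x_0\}$ and a random concept $T$, determined by its trace $A:=(T\triangle t_0)\cap U$, with the following properties.*

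*(i) $T(x_0)$ is constant, and $D(A)\le\rho$ always.*

*(ii) Every random set $A'\subseteq U$ with $\mathbb E\min\{\rho,D(A\triangle A')\}\le2\rho/3$ satisfies $I(A;A')\ge\psi(\rho)/16$.*

*Proof.* Write $\psi=\psi(\rho)$. Take $t_0$ and $U$ attaining $\Pi(db,d)$, and choose one concept for each counted trace. Fix any $x_0\in X$, keep at least half of these concepts so that they agree on $x_0$, and delete $x_0$ from $U$. The remaining traces are still distinct.

Place the points of $U$ into $d$ blocks of $b$ slots each, by a uniformly random injection. A set of size $k\le d$ meets every block at most once with probability

$$\prod_{j=0}^{k-1}\frac{(d-j)b}{db-j}\ge\frac{d!}{d^d}\ge e^{-d}.$$

Hence there is a partition $U=U_1\cup\dots\cup U_d$ with $|U_i|\le b$ for which at least $e^{\psi-d}/2$ traces meet every block at most once. We regard each such trace as a word of length $d$, whose $i$-th letter is its intersection with $U_i$.

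Call a nonempty set of words a *$(b_1,\dots,b_d)$-tree* if, for every $i$, each of its prefixes of length $i-1$ has exactly $b_i$ extensions to a prefix of length $i$. We claim that every finite nonempty set $V$ of words of length $d$ contains such a tree with

$$|V|\le4^d\prod_{i=1}^d b_i^2 .$$

This is trivial for length zero. Otherwise, let $N_j$ be the number of prefixes of length $d-1$ whose number of extensions lies in $[2^j,2^{j+1})$. Since $|V|\le\sum_{j\ge0}2^{j+1}N_j$, some $j$ satisfies $4^jN_j\ge|V|/4$. Apply induction to these $N_j$ prefixes, and keep $b_d:=2^j$ extensions of each surviving prefix. This proves the claim.

We obtain a tree of traces with

$$\Lambda:=\sum_{i=1}^d\log b_i\ge\frac{\psi-4d}2\ge\frac{3\psi}8 .$$

Let $A$ be uniform on this tree and let $T$ be the corresponding concept. Give each point of $U_i$ the mass $\rho\log(b_i)/\Lambda$. These masses sum to at most one, and we put the remainder on $x_0$. Property (i) follows.

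For (ii), let $A_i:=A\cap U_i$ and $p_i:=\Pr(A'\cap U_i\ne A_i)$. Each block on which $A$ and $A'$ differ contributes at least $\rho\log(b_i)/\Lambda$ to $D(A\triangle A')$, and these amounts sum to at most $\rho$. The assumption therefore gives $\sum_ip_i\log b_i\le2\Lambda/3$. Given $A_1,\dots,A_{i-1}$, the letter $A_i$ has $b_i$ possible values. By the chain rule and Fano's inequality,

$$H(A\mid A')=\sum_{i=1}^d H(A_i\mid A_1,\dots,A_{i-1},A')\le\sum_{i=1}^d(\log2+p_i\log b_i)\le d+\frac{2\Lambda}3 .$$

As $H(A)=\Lambda$, we conclude that $I(A;A')\ge\Lambda/3-d\ge\psi/16$. □

**Example 5.** Let $\varepsilon\le1/2$ and $b:=\lceil1/\varepsilon\rceil$. The following classes are intersection-closed.

(a) For monomials over $n$ variables, $\psi(\varepsilon)=\Theta(n)$, by (4) and $\psi(\varepsilon)\le\log|\mathcal C|$.

(b) For axis-aligned boxes in $\mathbb R^n$ with $n\ge2$, $\psi(\varepsilon)=\Theta(n\log(1/\varepsilon))$. Indeed, place the points $(j,b+1-j)$, $1\le j\le b$, in each of $\lfloor n/2\rfloor$ coordinate planes that use disjoint pairs of coordinates. A box can select exactly one arbitrary point from each plane.

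(c) Let $X$ be the disjoint union of nonempty sets $X_1,\dots,X_d$, and let $\mathcal C$ consist of the sets that meet each $X_i$ at most once. Then

$$\psi(\varepsilon)=\Theta\Big(\sum_{i=1}^d\log(1+\min\{|X_i|,b\})\Big).$$

For the lower bound, take $t=\emptyset$ and $\min\{|X_i|,b\}$ points from each $X_i$. For the upper bound, let $u_i:=|U\cap X_i|$. There are at most $\prod_i(1+u_i)$ traces, where $1+u_i\le(1+\min\{|X_i|,b\})e^{u_i/b}$ and $\sum_iu_i\le db$. Thus every order of magnitude allowed by (4) occurs.

## 4. PAC bounds

All our upper bounds use the following consequence of Lemma 3. Its proof is a standard localized chaining argument, of the kind used in [10, 14].

**Lemma 6.** *Fix $t\in\mathcal C$ and $x_1,\dots,x_m\in X$, and let $J(c):=\{i: x_i\in c\triangle t\}$. Let $\xi_1,\dots,\xi_m$ be independent, with $\mathbb Ee^{\lambda\xi_i}\le e^{v\lambda^2/2}$ for all real $\lambda$. Let $0<\varepsilon<1$, $a>0$ and $u\ge1$. If*

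$$m\ge K_2\,\frac{v(\psi(\varepsilon)+u)}{a^2\varepsilon},$$

*then with probability at least $1-e^{-u}$, all $c\in\mathcal C$ satisfy*

$$\Big|\sum_{i\in J(c)}\xi_i\Big|\le a\max\{\varepsilon m,|J(c)|\}.$$

*Proof.* Write $W(c)$ for the sum and $\psi$ for $\psi(\varepsilon)$. We measure distances under the empirical distribution of $x_1,\dots,x_m$.

Fix an integer $l\ge0$ and let $r:=2^l\varepsilon$. Build a tree of concepts with root $t$ as follows. For a node $g$ of depth $j-1$, Lemma 3 covers the ball of radius $2^{1-j}r$ around $g$ by balls of radius $2^{-j}r$. Their centers are the children of $g$. The logarithm of the number of nodes of depth $j$ is at most $K_1\psi\sum_{i=1}^j(1+i)\le2K_1j^2\psi$.

For every $c$ within distance $r$ of $t$ there is a path $t=g_0,g_1,\dots$ with $g_j$ within distance $2^{-j}r$ of $c$. Here $W(g_0)=0$, and $W(g_j)=W(c)$ as soon as $2^{-j}r<1/m$.

Let $y:=2K_1\psi+u+l+3$. A node of depth $j$ differs from its parent on at most $2^{1-j}rm$ indices. Their $W$-values therefore differ by more than $2j\,2^{-j/2}\sqrt{vrmy}$ with probability at most $2e^{-j^2y}$. The probability that this happens for some $l$ and some node is at most

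$$\sum_{l\ge0}\sum_{j\ge1}2e^{-j^2(u+l+3)}\le e^{-u}.$$

Otherwise, summing along the path and using $y\le2^l(2K_1+4)(\psi+u)$ gives

$$|W(c)|\le17\sqrt{vrmy}\le17\,rm\sqrt{\frac{(2K_1+4)\,v\,(\psi+u)}{\varepsilon m}}\le\frac{arm}2$$

for large $K_2$. For the least $l$ with $|J(c)|\le rm$, we have $rm\le2\max\{\varepsilon m,|J(c)|\}$. □

We first apply these tools without noise. Darnstädt [2, Theorem 7] bounds the sample size needed by arbitrary consistent learners in terms of a disagreement coefficient. Hanneke [5] gives upper and lower bounds in terms of the star number, which can differ by an unbounded factor (see also [6]). The local growth function gives the exact order. The upper bound below is close to that of [14], and the main point is that it is tight for every class.

**Theorem 7.** *Let $\eta=0$ and $0<\varepsilon,\delta<1$. A sample of size*

$$O\left(\frac{\psi(\varepsilon)+\log(1/\delta)}\varepsilon\right)$$

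*ensures, for all $t$ and $D$, that with probability at least $1-\delta$ every consistent concept has error at most $\varepsilon$. If $|\mathcal C|\ge3$ and $\varepsilon,\delta$ are below an absolute constant, a sample size of this order is also necessary for that guarantee.*

*Proof.* Let $m\ge8/\varepsilon$, and draw $x_1,\dots,x_m,x'_1,\dots,x'_m$ from $D$. By the usual double sampling argument, the failure probability is at most twice the probability that some $c\triangle t$ contains no $x_i$ and $k\ge\varepsilon m/2$ of the $x'_i$.

Condition on the points, draw independent uniform signs $\xi_i$, and swap $x_i$ with $x_i'$ if $\xi_i=-1$. If the event occurs after swapping, then

$$\sum_{i:\,x_i'\in c\triangle t}\xi_i-\sum_{i:\,x_i\in c\triangle t}\xi_i=k ,$$

where $k$ is also the total number of terms. Apply Lemma 6 to each half, with $v=1$, $a=1/5$ and $u=\log(4/\delta)$. With probability at least $1-\delta/2$, both sums have absolute value at most $2k/5$ for all such $c$, which excludes the equality. This proves the upper bound.

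For the lower bound, let $\varepsilon\le1/8$ and $\delta<1/12$, and put

$$\rho:=1/\lfloor1/(4\varepsilon)\rfloor,\qquad\text{so that}\qquad 4\varepsilon\le\rho\le8\varepsilon\quad\text{and}\quad\psi(\varepsilon)=O(\psi(\rho)). \tag{6}$$

By (2), it suffices to show that the guarantee fails if $\psi(\rho)\ge16d$ and $1\le m<\psi(\rho)/(640\rho)$. We use Lemma 4 and a planting argument like that of Mossel, Niles-Weed, Sun and Zadik [26].

Independently of $T$, draw a Poisson number of points from $D$, with mean $40m$. Let $Z$ be the set of points of $U$ that were not drawn, and let $B:=A\cup Z$. The points of $U$ belong to $Z$ independently. So, given $A$, the law of $B$ is the law of $Z$ conditioned on $Z\supseteq A$, an event of probability $e^{-40mD(A)}$. Its divergence from the law of $Z$ is $40mD(A)$, and hence

$$I(A;B)\le40m\rho<\psi(\rho)/16 .$$

Draw a new concept $T'$, with trace $A'$, from the conditional law of $T$ given $B$. Then $A'\subseteq B$, the pair $(A,A')$ is exchangeable, and $I(A;A')\le I(A;B)$. Lemma 4(ii) gives $\mathbb E\,D(A\triangle A')>2\rho/3$, so $\mathbb E\,D(A'\setminus A)>\rho/3$. Since $D(A'\setminus A)\le\rho$, we have $D(A'\setminus A)>\rho/4\ge\varepsilon$ with probability at least $1/9$.

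Let $D_T$ arise from $D$ by moving the mass of $A$ to $x_0$, and move the drawn points in the same way. None of them now lies in $B$, so $T'$ agrees with $T$ on all of them. The error of $T'$ for target $T$ under $D_T$ is $D(A'\setminus A)$. By Chebyshev's inequality, fewer than $m$ points were drawn with probability at most $1/36$. Thus, for some value of $T$, a sample of size $m$ from $D_T$ leaves a consistent concept of error greater than $\varepsilon$ with probability at least $1/9-1/36=1/12$. □

We now turn to noise. We generate an example from a pair $(x,\omega)$, where $x\sim D$ and $\omega$ is independent and uniform in $[0,1]$, by flipping the label if and only if $\omega<\nu(x)$. Let $P$ be the law of this pair. The learner does not see $\omega$.

Call the pair *reliable* if $\omega\ge2\nu(x)$, and let $R(h)$ be the set of reliable pairs with $x\in h\triangle t$. Then

$$P(R(h))=exc(h).$$

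A concept $c$ is *$k$-accurate* on a sample if at most $k$ of the sample's pairs lie in $R(c)$.

**Lemma 8.** *Let $0<\varepsilon<1$, $u\ge1$ and $m\ge8K_2(\psi(\varepsilon)+u)/(\kappa\varepsilon)$. With probability at least $1-2e^{-u}$, every minimizer for a sample of size $m$ is $\lfloor\gamma\varepsilon m\rfloor$-accurate on it.*

*Proof.* For $\eta=0$ all minimizers are consistent, so assume $\eta>0$. The inequality of Kearns and Saul [27] (see [28] for a proof) states that a centered Bernoulli variable $\xi$ with parameter $p\in(0,1/2)$ satisfies, for all real $\lambda$,

$$\mathbb Ee^{\lambda\xi}\le e^{v(p)\lambda^2/2},\qquad v(p):=\frac{1-2p}{2\log((1-p)/p)} .$$

The function $v(p)$ is increasing, and $v(\eta)=\gamma^2/(2\kappa)$.

Condition on $x_1,\dots,x_m$. The events $\omega_i<\nu(x_i)$ and $\nu(x_i)\le\omega_i<2\nu(x_i)$ both have probability $\nu(x_i)\le\eta$. For a concept $c$, let $F$ and $G$ count the indices in $J(c)$ at which the first and the second event occur, respectively. Let $\mu:=\sum_{i\in J(c)}\nu(x_i)$. Apply Lemma 6 twice, with $v=v(\eta)$ and $a=\gamma/4$. With probability at least $1-2e^{-u}$, all $c$ satisfy

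$$\max\{|F-\mu|,|G-\mu|\}\le\frac\gamma4\max\{\varepsilon m,|J(c)|\}. \tag{7}$$

A minimizer $c$ makes no more mistakes than $t$, so $F\ge|J(c)|/2$. As $\mu\le\eta|J(c)|$, this gives $F-\mu\ge\gamma|J(c)|/2$, and (7) forces $|J(c)|\le\varepsilon m$. The number of sample pairs in $R(c)$ is therefore

$$|J(c)|-F-G\le F-G\le\gamma\varepsilon m/2 . \qquad\square$$

To pass from the sample to the distribution, we need the following result.

**Theorem 9** (Rawal and Zhivotovskiy [17, Proposition 2.2]). *Let $P$ be a distribution and $\mathcal G$ a family of sets of VC-dimension at most $\ell$, where $\ell\ge1$. Let $\Gamma$ be a deterministic map that assigns to each sequence $S$ of $m$ points a set $\Gamma(S)\in\mathcal G$ disjoint from $S$. For independent $S,S'\sim P^m$ and every integer $q\ge1$,*

$$\Big(\mathbb E\big[P(\Gamma(S)\cap\Gamma(S'))^q\big]\Big)^{1/q}\le62400\,\frac{\ell+q}m .$$

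Both this theorem and Darnstädt's theorem tolerate $k$ exceptions at an additive cost of $O(k/m)$.

**Lemma 10.** *Let $k\ge0$ be an integer, let $u\ge1$, and let $S,S'\sim P^m$ be independent. Put $\beta:=K_3(d+k+u)/m$, where $K_3\ge1$ is a sufficiently large constant. Each of the following statements holds with probability at least $1-e^{-u}$.*

*(a) If $g_S$ is $k$-accurate on $S$ and $g_{S'}$ is $k$-accurate on $S'$, then $P(R(g_S)\cap R(g_{S'}))\le\beta$.*

*(b) If $\mathcal C$ is intersection-closed, then every concept $c$ that is $k$-accurate on $S$ satisfies $P(R(c\cap t))\le\beta$.*

*Proof.* (a) Let $\mathcal G$ consist of the sets $R(c)\setminus E$ with $c\in\mathcal C$ and $|E|\le k$. The sets $R(c)$ form a family of VC-dimension at most $d$. By Sauer's lemma, $\mathcal G$ induces at most $(10e)^{2(d+k)}<2^{10(d+k)}$ subsets on any $10(d+k)$ points. Its VC-dimension is thus less than $10(d+k)$.

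Put $\Gamma(S):=R(g_S)\setminus S$ if $g_S$ is $k$-accurate on $S$, and $\Gamma(S):=R(t)=\emptyset$ otherwise. Finite sets are $P$-null because $\omega$ is continuous. The claim follows from Theorem 9 with $q=\lceil u\rceil$ and Markov's inequality.

(b) Add to $X$ a point $\bot$ that lies in no concept. For each reliable pair $(x,\omega)$ in $S$ with $x\in t$, keep $x$ independently with probability $1/2$. Replace every other entry of $S$ by $\bot$. The result is an i.i.d. sequence from a distribution $D'$ with $D'(t\setminus c)=P(R(c\cap t))/2$ for all $c$. Label it by $t$, and let $h$ be the output of the closure algorithm.

Suppose that $S$ violates (b), and fix a concept $c$ witnessing this. With conditional probability at least $2^{-k}$, no point of $t\setminus c$ is kept. Then $c\cap t$ is consistent, so $h\subseteq c\cap t$ and $D'(t\setminus h)>\beta/2$. Consequently,

$$\Pr(S\text{ violates (b)})\le2^k\Pr\big(D'(t\setminus h)>\beta/2\big).$$

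For large $K_3$, Darnstädt's theorem bounds the probability on the right by $2^{-k}e^{-u}$. □

These lemmas yield the main theorem.

**Theorem 11.** *Let $\mathcal C$ have VC-dimension $d$, let $0\le\eta<1/2$ and $0<\varepsilon,\delta<1$, and put*

$$M:=\frac{d+\log(1/\delta)}{\varepsilon}+\frac{\psi(\varepsilon)+\log(1/\delta)}{\varepsilon\,(1-2\eta)\log\frac{1-\eta}\eta},$$

*where the second term is zero for $\eta=0$. There is an absolute constant $K$ such that the following hold.*

*(a) Let $\mathcal C$ be intersection-closed and $m\ge KM$. For all $t$, $D$ and $\nu\le\eta$, with probability at least $1-\delta$ the intersection algorithm, given $m$ examples, returns a concept $h\in\mathcal C$ with $exc(h)\le(1-2\eta)\varepsilon$, and hence with $err(h)\le\varepsilon$.*

*(b) For arbitrary $\mathcal C$, the output of the majority algorithm satisfies the same error bounds.*

*(c) If $|\mathcal C|\ge3$ and $\varepsilon,\delta\le1/K$, then every learner, proper or not, needs at least $M/K$ examples to achieve $err(h)\le\varepsilon$ with probability $1-\delta$ for all $t$ and $D$, even if $\nu\equiv\eta$.*

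*Under the assumptions of (c), the sample complexity of $\mathcal C$ is therefore $\Theta(M)$.*

*Proof.* We prove (a) and (b) together. Let $n\ge\lfloor m/3\rfloor$ be the size of each part of the sample, and put

$$\varepsilon':=\frac\varepsilon{6K_3},\qquad u:=\log\frac9\delta,\qquad k:=\lfloor\gamma\varepsilon'n\rfloor .$$

By (3), (4) and (5), a sufficiently large $K$ ensures that

$$n\ge8K_2\,\frac{\psi(\varepsilon')+u}{\kappa\varepsilon'}\qquad\text{and}\qquad n\ge\frac{d+u}{\gamma\varepsilon'} .$$

By the first inequality and Lemma 8, each minimizer is $k$-accurate on its own part, except with probability $2e^{-u}$. By the second inequality, the bound in Lemma 10 satisfies $\beta\le2K_3\gamma\varepsilon'=\gamma\varepsilon/3$.

Let $h=g\cap g'$ be the output of the intersection algorithm. If $h$ contains a point outside $t$, then both $g$ and $g'$ contain it. If $h$ misses a point of $t$, then $g$ or $g'$ misses it. Thus

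$$R(h)\subseteq\big(R(g)\cap R(g')\big)\cup R(g\cap t)\cup R(g'\cap t).$$

Lemma 10 gives $exc(h)\le3\beta\le\gamma\varepsilon$. The total failure probability is at most $7e^{-u}\le\delta$, which proves (a).

If $h$ is the majority vote of $g_1,g_2,g_3$, then $R(h)$ lies in the union of the three sets $R(g_i)\cap R(g_j)$ with $i<j$. Lemma 10(a) again gives $exc(h)\le3\beta$, now with total failure probability at most $9e^{-u}=\delta$. This proves (b).

For (c), suppose that a learner succeeds with $m$ examples. By (2) and (3),

$$m=\Omega\left(\frac{d+\log(1/\delta)}\varepsilon\Big(1+\frac1\kappa\Big)\right).$$

It remains to prove $m=\Omega(\psi(\varepsilon)/(\varepsilon\kappa))$ for $\eta>0$. Define $\rho$ by (6). If $\psi(\rho)<16d$, the last display already implies this bound.

Otherwise, run the learner with the distribution $D$ and the random target $T$ of Lemma 4, and with $\nu\equiv\eta$. Let $S$ be its labeled sample and $h$ its output, and put $A':=(h\triangle t_0)\cap U$. Since $D(A\triangle A')\le err(h)$,

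$$\mathbb E\min\{\rho,D(A\triangle A')\}\le\varepsilon+\delta\rho\le\rho/2 .$$

Lemma 4(ii) and the data processing inequality give $I(T;S)\ge\psi(\rho)/16$.

By Lemma 4(i), any two values $c,c'$ of $T$ satisfy $D(c\triangle c')\le2\rho$. The divergence between the corresponding laws of $S$ is $m\kappa D(c\triangle c')\le2m\kappa\rho$. By convexity of the divergence, $I(T;S)\le2m\kappa\rho$. Hence

$$m\ge\frac{\psi(\rho)}{32\kappa\rho}=\Omega\left(\frac{\psi(\varepsilon)}{\varepsilon\kappa}\right). \qquad\square$$

For $\eta\le1/4$ we have $\kappa=\Theta(\log(1/\eta))$. If also $\varepsilon\le1/2$, then (4) shows that the intersection algorithm needs only

$$O\left(\frac1\varepsilon\left(d+d\,\frac{\log(1/\varepsilon)}{\log(1/\eta)}+\log\frac1\delta\right)\right)$$

examples. By Example 5(b), this is optimal for axis-aligned boxes. In particular, if in addition $\eta\le\varepsilon^\alpha$ for some $\alpha\in(0,1]$, then Darnstädt's bound (1) holds up to a factor $O(1/\alpha)$. A single minimizer cannot achieve this, however it breaks ties.

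**Example 12.** Let $\mathcal C$ consist of $\emptyset$ and the singletons of a set of size $N$. Take $t=\emptyset$, $D$ uniform, $\varepsilon=1/(2N)$ and $\nu\equiv\eta=\sqrt\varepsilon$. For constant $\delta$, the intersection algorithm needs $O(N)$ examples.

Now let $m=\lceil N\log(N)/4\rceil$, and let $Y$ count the points that are drawn exactly once and receive a wrong label. As $N\to\infty$,

$$\mathbb EY=m\eta(1-1/N)^{m-1}\to\infty$$

and

$$\mathbb E[Y(Y-1)]=(1-1/N)\,m(m-1)\eta^2(1-2/N)^{m-2}=(1+o(1))(\mathbb EY)^2 .$$

By Chebyshev's inequality, $Y>0$ with probability tending to one. In that event some singleton makes fewer mistakes than $\emptyset$, so every minimizer has error $2\varepsilon$.

## 5. Conclusions and final remarks

We extended Darnstädt's optimal bound from correct labels to every level of bounded noise. As in the noise-free case, the bound is sharp for each individual intersection-closed class, and a proper learner matches the best improper one. To our knowledge, Theorem 11 is the first characterization of the sample complexity under bounded noise whose constants depend neither on the class nor on the noise level. Since $exc=(1-2\eta)\,err$ in the lower bound, it also determines the number of examples needed for excess error $(1-2\eta)\varepsilon$.

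Theorems 7 and 11 together have a simple interpretation. Up to constants, the sample complexity under noise is that of the *best* noise-free learner, plus that of the *worst* consistent learner divided by $\kappa$.

We have not optimized the constants, and we have not considered the cost of finding a minimizer. The intersection algorithm needs two such minimizations and one intersection.
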